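\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\F}{\mathbb F}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qs}{q^{\mathrm{SR}}}
\newcommand{\qb}{q^{\mathrm{SBR}}}
\allowdisplaybreaks

\title{\bf Efficiency of covariate-adaptive randomization with many strata:\\ when blocking helps and when it hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed number of strata, simple randomization and stratified block randomization have the same efficiency bound for the average treatment effect. We compare designs when the number of strata is unrestricted and each design is paired with its best estimator. We assume bounded outcomes, a common target allocation, and assignments that use only the stratum labels. Precision is measured by local minimax mean squared error, in a model with unknown stratum probabilities and no structure linking labels to outcomes. Without additional covariates, stratified block randomization with randomized rounding is at least as efficient as simple randomization for every population and every allocation ratio. Its risk is at most $9/8$ times that of any design that meets the target in expectation in each stratum. Under equal allocation, where minimization is such a design, the factor improves to $242/241$, and blocking a stratum of size $N$ is exactly optimal for all populations if and only if $N$ is even or $N\le9$. With one continuous covariate available for adjustment, the ordering disappears. Of any two different within-stratum allocation rules, each has the smaller bound for some population, and permuted blocks of any length can be less efficient than simple randomization by an arbitrarily large factor. The comparisons rest on an efficiency bound that is attained by an unbiased estimator under the usual designs that randomize strata independently.
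\end{abstract}

\section{Introduction}

Many trials assign treatment by blocks within strata (Zelen, 1974), or by minimization (Pocock and Simon, 1975). Whether this is worthwhile has long been debated, since the strata can also be taken into account in the analysis (Peto et al., 1976). For a fixed number of strata the first-order answer is known. The stratified difference-in-means has the same limit under all the usual designs (Bugni et al., 2019), and the efficiency bound is that of Hahn (1998), whichever design is used (Rafi, 2023; see also Armstrong, 2022). An efficient analysis then gains nothing from balance.

Multicenter trials, however, often have strata containing only a few patients. Xin, Liu and Ma (2024) extended the limit theory to a diverging number of strata, provided that every stratum contains both arms with probability tending to one. They asked whether the efficiency bound keeps its form, and called for a theory of the extreme case in which many strata are too small for their assumptions. From their sufficient conditions and simulations, they recommended stratified block randomization over simple randomization. Is this advantage a property of the design, or only of the estimators that they studied? Could another design do better?

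Earlier optimality results address different questions. Kallus (2018), Bai (2022), Pashley and Miratrix (2022) and Cytrynbaum (2026) compare designs for a specified unadjusted estimator. Bai et al.\ (2023) study fine stratification when the classical bound is attainable. Hull (2026) and Sudijono et al.\ (2026) optimize design and estimator jointly, for the worst finite population. We compare designs population by population, with no restriction on the estimator.

We work with bounded outcomes and a common target probability $\pi$. Designs use only the stratum labels and are \emph{fair}, meaning that each stratum meets the target in expectation. The stratum probabilities are unknown, and labels carry no known information about outcomes. Our contributions are as follows.

First, we give a local minimax lower bound for all fair designs and any number of strata. It equals the classical bound plus the cost of the within-stratum imbalance that no unbiased adjustment can remove. It is attained under simple randomization, stratified block randomization, and similar designs that treat strata independently. For $o(n)$ strata it reduces to the classical bound.

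Second, suppose that no additional covariates are recorded. Then stratified block randomization is never less efficient than simple randomization, for any population and any $\pi$. For $\pi=1/2$, no fair design, including minimization, reduces its risk by as much as $0.42\%$. It is exactly optimal in strata of even size or of size at most nine, and fails to be so at every other size.

Third, suppose that one continuous covariate can be used in the analysis. Then no within-stratum allocation rule is uniformly as good as any other. Moreover, permuted blocks can lose an unbounded factor to simple randomization. Thus the recommendation of Xin et al.\ (2024) holds in a strong sense without covariates, and can be reversed with them.

\section{Setup and Assumptions}

\subsection{Setup}

A unit has a stratum label $S\in\mathbb N$ and a vector $W=(X,Y(0),Y(1))$ in a space $\mathcal W$. Here $X\in\mathcal X$ is an additional covariate, used only in the analysis. The case of no additional covariates is that in which $\mathcal X$ is a single point. Let $\F$ be the set of laws on $\mathcal W$, with the weak topology, and put $\tau(F)=E_F\{Y(1)-Y(0)\}$.

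A population $P$ consists of finitely many stratum probabilities $p(s)$ and laws $F_s\in\F$. The estimand is $\tau(P)=\sum_sp(s)\tau(F_s)$. We draw $n$ independent units, assign treatments $A_i\in\{0,1\}$, and observe $(S_i,A_i,X_i,Y_i)$ with $Y_i=Y_i(A_i)$. Write $S^{(n)}$, $A^{(n)}$ and $W^{(n)}$ for the corresponding vectors, $n(s)$ for the size of stratum $s$, and $n_1(s)$ for its number of treated units.

The \emph{profile} of $P$ is the probability measure
\[
H_{n,P}=\sum_sp(s)\,\delta_{(np(s),\,F_s)}\quad\text{on }[0,\infty]\times\F .
\]
It records the expected size $\lambda$ and the law $F$ of the stratum of a random unit, and forgets the labels. A fixed number of strata corresponds to $\lambda=\infty$ in the limit, and a number proportional to $n$ allows finite $\lambda$. Fix a metric $d$ for weak convergence of profiles. For a given design and a probability measure $H$ on $[0,\infty]\times\F$, the local minimax risk is
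\[
\mathcal R_n(H,\delta)=\inf_{\hat\tau}\ \sup_{P:\,d(H_{n,P},H)\le\delta}\ nE_P\{\hat\tau-\tau(P)\}^2,
\]
where the infimum is over all estimators.

\subsection{Assumptions}

The following assumption on outcomes holds throughout.

\medskip
(A1) $\mathcal W=\mathcal X\times[-1,1]^2$, where $\mathcal X$ is a compact metric space.
\medskip

Fix $\pi\in(0,1)$. A law $q_N$ on $\{0,\dots,N\}$ is \emph{fair} if its mean is $\pi N$. An \emph{allocation rule} is a sequence $q=(q_N)_{N\ge1}$ of fair laws. The next assumptions concern the design, and are required for every value of $S^{(n)}$.

\medskip
(B1) Given $S^{(n)}$, the vector $A^{(n)}$ is independent of $W^{(n)}$, and its law does not depend on $P$.

(B2) $E\{n_1(s)\mid S^{(n)}\}=\pi n(s)$ for every $s$.

(B2$'$) There is an allocation rule $q$ such that, given $S^{(n)}$, each $n_1(s)$ has law $q_{n(s)}$.

(B3) Given $S^{(n)}$, assignments in different strata are independent. For every $\eps>0$,
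\[
N\,q_N\{k:|k-\pi N|>\eps N\}\to0\quad\text{as }N\to\infty .
\]

\begin{remark}
Empty arms and singleton strata are allowed. By compactness, the profiles of any sequence of populations converge along a subsequence. A neighborhood of $H$ allows the strata to be relabelled, and allows strata of small total probability to be arbitrary. In particular, no additive model in the stratification factors is assumed.
\end{remark}

\section{Examples}

\begin{example}[Simple randomization]
Independent assignments follow the rule $\qs_N=\mathrm{Bin}(N,\pi)$ and satisfy all the design assumptions.
\end{example}

\begin{example}[Stratified block randomization]
Let $m=\lfloor\pi N\rfloor$ and $u=\pi N-m$. The rule $\qb_N$ puts mass $1-u$ on $m$ and mass $u$ on $m+1$. It can be run sequentially: draw independent uniform variables $U_s$ on $[0,1]$, and treat the $j$th arrival in stratum $s$ if $\lfloor j\pi+U_s\rfloor>\lfloor(j-1)\pi+U_s\rfloor$. For $\pi=1/2$, permuted blocks of length two follow the same rule. Permuted blocks of any fixed length $N$, with $\pi N$ an integer, follow a rule in which $q_N$ is a point mass. All these designs satisfy the design assumptions.
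\end{example}

\begin{remark}
Xin et al.\ (2024) round $\pi n(s)$ down. We randomize the rounding, since otherwise a singleton would never be treated.
\end{remark}

\begin{remark}[Minimization]
For $\pi=1/2$, any procedure that uses only the labels and is symmetric in the two arms satisfies (B1) and (B2). This covers minimization, with each label coding a combination of factor levels.
\end{remark}

\section{Efficiency Bound}

\subsection{A single stratum}

Fix $N$ and a fair law $q_N$. Draw $W_1,\dots,W_N$ independently from $F$. Independently, draw $k\sim q_N$, and let $a\in\{0,1\}^N$ be uniform among the vectors with $k$ ones. We observe $O=(a_i,X_i,Y_i(a_i))_{i\le N}$. Write $E_F$ for expectation in this experiment, and $E_G=\int E_F\,G(dF)$ for a finite measure $G$ on $\F$.

A bounded Borel statistic $T(O)$ is \emph{unbiased} if $E_FT=\tau(F)$ for all $F\in\F$. It is \emph{null} if $E_FT=0$ for all $F\in\F$. Define
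\[
\rho_N(G,q_N)=N\inf_{T\text{ unbiased}}E_G\{T-\tau(F)\}^2 .
\]
Let $\mu_{F,b}(x)=E_F\{Y(b)\mid X=x\}$, taken jointly Borel in $(F,x)$ with values in $[-1,1]$, and put
\begin{align*}
\eta_F(x)&=\frac{\mu_{F,1}(x)}{\pi}+\frac{\mu_{F,0}(x)}{1-\pi},\\
v(F)&=E_F\left[\frac{\var_F\{Y(1)\mid X\}}{\pi}+\frac{\var_F\{Y(0)\mid X\}}{1-\pi}\right]+\var_F\{\mu_{F,1}(X)-\mu_{F,0}(X)\}.
\end{align*}

\begin{proposition}\label{prop:dec}
We have $\rho_N(G,q_N)=\int v\,dG+\Delta_N(G,q_N)$, where
\[
\Delta_N(G,q_N)=\frac1N\inf_{Z\text{ null}}E_G\Big\{Z-\sum_{i=1}^N(a_i-\pi)\eta_F(X_i)\Big\}^2 .
\]
\end{proposition}

Thus $\Delta_N$ measures the prognostic imbalance left after the best unbiased adjustment. Under simple randomization and no treatment effect, the risk is a prediction error.

\begin{proposition}\label{prop:loo}
If $Y(0)=Y(1)$ almost surely for $G$-almost every $F$, then
\[
\rho_N(G,\qs_N)=\frac1{\pi(1-\pi)}\inf_gE_G\{Y_N-g(X_1,\dots,X_N,Y_1,\dots,Y_{N-1})\}^2 .
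\]
\end{proposition}

\begin{remark}
These two propositions are versions of known results. Minimizing average risk subject to design-unbiasedness goes back to Godambe and Joshi (1965). Spiess (2025) studied this problem for experiments, and represented unbiased estimators as leave-one-out or leave-two-out adjustments; see also Wu and Gagnon-Bartsch (2018). We include short proofs in our notation.
\end{remark}

\subsection{The whole trial}

Let $w_N(\lambda)=e^{-\lambda}\lambda^{N-1}/(N-1)!$, with $w_N(\infty)=0$. This is the limiting chance that a unit finds itself in a stratum of size $N$. Put $H_N(dF)=\int w_N(\lambda)H(d\lambda,dF)$ and
\begin{align*}
V_0(H)&=\var_H\{\tau(F)\}+\int v(F)\,dH,\\
V(H,q)&=V_0(H)+\sum_{N\ge1}\Delta_N(H_N,q_N),\qquad V^*(H)=\inf_qV(H,q).
\end{align*}
Here $V_0$ is Hahn's bound given the stratum and the covariate.

\begin{theorem}\label{thm:bound}
Suppose that (A1) and (B1) hold, and let $H$ be any probability measure on $[0,\infty]\times\F$.

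(i) For every $\delta>0$, $\liminf_n\mathcal R_n(H,\delta)$ is at least $V^*(H)$ under (B2), and at least $V(H,q)$ under (B2$'$).

(ii) Under (B2$'$) and (B3), there is an exactly unbiased estimator $\hat\tau$, depending on $q$ but not on $H$, such that
\[
\limsup_n\,nE_{P_n}\{\hat\tau-\tau(P_n)\}^2\le V(H,q)\quad\text{whenever }H_{n,P_n}\to H .
\]
Moreover, $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(H,\delta)=V(H,q)$.
\end{theorem}

\begin{corollary}\label{cor:classical}
For any allocation rule $q$, we have $V(H,q)=V_0(H)$ if and only if there is one function $g$ such that $\eta_F(X)=g(X)$ almost surely for $H_1$-almost every $F$. In particular, this holds when $H$ is the limit of profiles of populations with $o(n)$ strata.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:classical} answers the question of Xin et al.\ (2024) in our setting. It also shows that no choice of allocation rule can restore the classical bound when that bound fails. Robins and Ritov (1997) showed that the classical bound need not be uniformly attainable with complex covariates. Zeng et al.\ (2024) studied rates with many strata and unknown propensity scores.
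\end{remark}

\begin{remark}
The lower bound combines the duality of Barankin (1949), the calculus of mixture models (van der Vaart, 1991; Zhang, 2005), and the van Trees argument (Gill and Levit, 1995). The estimator learns an unbiased adjustment for each stratum from earlier strata of the same size, using exponential weights (Cesa-Bianchi and Lugosi, 2006).
\end{remark}

\section{Comparison without Additional Covariates}

In this section $\mathcal X$ is a single point. The imbalance in Proposition~\ref{prop:dec} is then $(k-\pi N)\eta_F$. Blocking makes it as small as possible. This does not by itself settle the comparison, because the allocation also determines what can be learned about $\eta_F$ and which statistics are null.

\begin{theorem}\label{thm:block}
Suppose that (A1) holds and there are no additional covariates. For every $H$ and every $\pi\in(0,1)$,
\[
V(H,\qb)\le V(H,\qs)\qquad\text{and}\qquad V(H,\qb)\le\tfrac98V^*(H).
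\]
If $\pi=1/2$, then $V(H,\qb)\le\tfrac{242}{241}V^*(H)$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:bound}(i), the comparisons with $V^*$ cover all designs satisfying (B1) and (B2). Such a design may see all the labels in advance, coordinate different strata, and be chosen with knowledge of $H$. We do not claim that the two constants are sharp.
\end{remark}

The next theorem shows that the last constant cannot be replaced by one, and identifies the stratum sizes responsible.

\begin{theorem}\label{thm:nine}
Suppose that (A1) holds, there are no additional covariates, and $\pi=1/2$. The inequality
\[
\Delta_N(G,\qb_N)\le\Delta_N(G,q_N)
\]
holds for all finite measures $G$ and all fair $q_N$ if and only if $N$ is even or $N\le9$. Consequently $V^*(H)<V(H,\qb)$ for some $H$.
\end{theorem}

\begin{remark}
Both theorems come from splitting the allocations at the target. Let $m=\lfloor\pi N\rfloor$. For a null statistic, the contribution to its mean from $k>m$ cancels that from $k\le m$. This contribution can therefore be estimated from $m$ treated and $N-m-1$ control units, which blocking always supplies. In this way every adjustment under another design yields an adjustment under blocking. Lemma~\ref{lem:cut} compares their errors.
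\end{remark}

\section{Comparison with Additional Covariates}

We now allow one covariate in the analysis. The designs are unchanged.

\begin{theorem}\label{thm:none}
Suppose that (A1) holds with $\mathcal X=[0,1]$. Let $q\ne q'$ be any two allocation rules with the same $\pi$, and let $0<\lambda<\infty$. There is a probability measure $G$ on $\F$ such that $H=\delta_\lambda\otimes G$ satisfies
\[
V(H,q')<V(H,q).
\]
\end{theorem}

In particular, every allocation rule other than simple randomization is strictly worse than simple randomization for some population. For permuted blocks the loss has no bound.

\begin{theorem}\label{thm:hurt}
Suppose that (A1) holds with $\mathcal X=[0,1]$, and let $q$ be an allocation rule in which $q_N$ is a point mass for some $N$. Let $G$ describe strata in which $X$ is uniform on $[0,1]$ and
\[
Y(0)=Y(1)=\sum_{j=1}^{N-1}\beta_jX^j,
\]
where the stratum-specific vector $\beta$ is uniform on $[-1/N,1/N]^{N-1}$. There is a constant $c>0$, depending only on $N$ and $\pi$, such that for all $1\le\lambda<\infty$,
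\[
V(\delta_\lambda\otimes G,q)\ge c\lambda\,V(\delta_\lambda\otimes G,\qs)>0 .
\]
\end{theorem}

\begin{remark}
Under simple randomization, each outcome can be adjusted without bias by a prediction from all the other units in its stratum. In a completed block, the other assignments determine the remaining one, so this adjustment is no longer unbiased. The restriction costs nothing when strata differ only in their intercepts, which blocking removes. It can be costly when they differ in their slopes.
\end{remark}

\section{Numerical Examples}

In both examples $\pi=1/2$ and all strata have expected size $\lambda$.

\begin{example}[Blocking helps]
There are no covariates, and $Y(0)=Y(1)\in\{0,1\}$ has a success probability that is uniformly distributed across strata. Then $V_0=2/3$. The error in predicting one outcome from $N-1$ others is $1/6+1/\{6(N+1)\}$. Proposition~\ref{prop:loo} and inequality \eqref{eq:dim} in the Appendix give
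\[
\frac{V(H,\qs)}{V_0}=1+\frac{\lambda-1+e^{-\lambda}}{\lambda^2},\qquad
\frac{V(H,\qb)}{V_0}\le1+\frac{e^{-\lambda}}2+\sum_{N=3,5,\dots}\frac{w_N(\lambda)}{N^2-1}.
\]
At $\lambda=3$ the first ratio is about $1.228$ and the second is at most $1.062$.
\end{example}

\begin{example}[Blocking hurts]
The outcomes in Theorem~\ref{thm:hurt} have no noise, but the reversal also occurs with noise and a binary covariate. Let $X=\pm1$ with equal probability, and $Y(0)=Y(1)=\beta X/2+e$. Half the strata have $\beta=1$ and half have $\beta=-1$. The error $e$ is independent, with mean zero, variance $\sigma^2$ and $|e|\le1/2$. Predicting $Y_N$ by $X_NX_1Y_1$ for $N\ge2$ gives
\[
V(H,\qs)\le e^{-\lambda}+8\sigma^2 .
\]
Under blocking with $N\le2$, a symmetric null statistic cannot depend on outcomes, by Lemma~\ref{lem:polar}. Hence $\Delta_N(H_N,\qb_N)=w_N(\lambda)$ for $N=1,2$, and
\[
V(H,\qb)\ge(1+\lambda)e^{-\lambda}+4\sigma^2 .
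\]
For $\lambda=3$ and $\sigma=0.05$, the risk is at most $0.070$ under simple randomization and at least $0.209$ under blocking.
\end{example}

\section{Conclusion}

When many units lie in small strata, the design affects the precision of even the best analysis. In our model, if the strata are the only baseline information, stratified block randomization is never worse than simple randomization and is nearly optimal among fair designs. If covariate effects vary across strata, no allocation rule is uniformly preferable, and exact balance can be costly.

These results concern mean squared error. We have not constructed confidence intervals, and the estimator in Theorem~\ref{thm:bound} is designed to prove attainability rather than for computation. Response-adaptive designs, designs that balance $X$, and models with known structure across strata are outside our scope.

\section*{References}
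{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. \emph{Amer. Econ. Rev.} 112.
\item Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\item Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20.
\item Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. \emph{Quant. Econ.} 10.
\item Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
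\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27.
\item Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
\item Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80.
\item Pashley, N. E. and Miratrix, L. W. (2022). Block what you can, except when you shouldn't. \emph{J. Educ. Behav. Stat.} 47.
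\item Peto, R. et al. (1976). Design and analysis of randomized clinical trials requiring prolonged observation of each patient, I. \emph{Br. J. Cancer} 34.
\item Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31.
\item Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.
\item Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. \emph{Econometrica} 93.
\item Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\item van der Vaart, A. W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19.
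\item Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42.
\item Xin, J., Liu, H. and Ma, W. (2024). Inference under covariate-adaptive randomization with many strata. arXiv:2405.18856.
\item Zelen, M. (1974). The randomization and stratification of patients to clinical trials. \emph{J. Chronic Dis.} 27.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.} 33.
\end{list}}

\appendix

\section{Proof of Main Results}

Averaging a statistic over permutations of the $N$ units preserves its mean and does not increase the risks defining $\rho_N$ and $\Delta_N$. We may therefore take statistics to be symmetric. A \emph{table} is an element of $\mathcal W^N$. A statistic is \emph{table-unbiased} if, for every table, its mean over assignments is $N^{-1}\sum_i\{y_i(1)-y_i(0)\}$. Such a statistic is unbiased, and the converse holds for symmetric statistics by Lemma~\ref{lem:polar}.

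\subsection{Proof of Propositions \ref{prop:dec} and \ref{prop:loo}}

Let
\[
T^{\rm HT}=\frac1N\sum_i\frac{(a_i-\pi)Y_i}{\pi(1-\pi)},\qquad T_F=T^{\rm HT}-\frac1N\sum_i(a_i-\pi)\eta_F(X_i).
\]
Both are table-unbiased. Put $e_b=Y(b)-\mu_{F,b}(X)$ and $g=\mu_{F,1}-\mu_{F,0}-\tau(F)$. Then
\[
N\{T_F-\tau(F)\}=\sum_i\Big\{g(X_i)+\frac{a_ie_{1i}}\pi-\frac{(1-a_i)e_{0i}}{1-\pi}\Big\},
\]
which has second moment $Nv(F)$ by fairness.

We may take $Y(0)$ and $Y(1)$ independent given $X$, since this does not change the law of $O$. The last display is then the score of $O$ at $t=0$ along the path with density $(1+tg)(1+te_1/\pi)\{1-te_0/(1-\pi)\}$ relative to $F$. If $T$ is unbiased, $T-T_F$ has mean zero along this path, so it is orthogonal to the score. Hence
\begin{equation}\label{eq:pyth}
NE_F\{T-\tau(F)\}^2=v(F)+NE_F(T-T_F)^2 .
\end{equation}
Writing $T=T^{\rm HT}-Z/N$ with $Z$ null proves Proposition~\ref{prop:dec}.

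For Proposition~\ref{prop:loo}, replace $Y_i$ in $T^{\rm HT}$ by $Y_i-g_i$, where $g_i$ is the best prediction of $Y_i$ from the covariates and the other outcomes. Under $\qs_N$ this statistic is unbiased. Under $G$ the outcomes are independent of $a$, so its risk is the stated expression.

Conversely, let $T$ be table-unbiased. Fix the covariates, and fix outcomes $y_j(0)=y_j(1)=y_j$ for $j\ne i$. Let $T_b(z)$ be the mean of $T$ given $a_i=b$ when unit $i$ has observed outcome $z$. Then $\pi T_1(z)+(1-\pi)T_0(z')=(z-z')/N$ for all $z,z'$. Thus $\pi T_1(z)=-(1-\pi)T_0(z)=(z-c_i)/N$, where $c_i$ depends only on the fixed quantities. On a table with no treatment effects, it follows that $E\{(a_i-\pi)T\}=(y_i-c_i)/N$. Bessel's inequality gives $ET^2\ge\sum_i(y_i-c_i)^2/\{N^2\pi(1-\pi)\}$. Integrating over tables completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bound}(i)}

Let $\mathcal Q_N$ be the set of all fair laws under (B2), or $\{q_N\}$ under (B2$'$). Put $\mathcal Q=\prod_N\mathcal Q_N$ and
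\[
V_{\mathcal Q}(H)=V_0(H)+\sum_N\inf_{q_N\in\mathcal Q_N}\Delta_N(H_N,q_N).
\]
We show that $\liminf_n\mathcal R_n(H,\delta)\ge V_{\mathcal Q}(H)$.

\textbf{Step 1.} We reduce to bounded expected sizes. For $L\ge2$, obtain $H^L$ by clipping $\lambda$ to $[1/L,L]$. Then $H^L\to H$ and $V_0(H^L)=V_0(H)$. Since $w_N$ is unimodal with mode $N-1$, we have $H_N^L\ge e^{-1/L}H_N$ for $N\le L$. The quantity $\Delta_N(G,q_N)$ is increasing and homogeneous in $G$, so $\liminf_LV_{\mathcal Q}(H^L)\ge V_{\mathcal Q}(H)$. For large $L$, the $\delta$-neighborhood of $H$ contains a neighborhood of $H^L$. We may thus assume that $\lambda\in[1/L,L]$ under $H$. Taking $Z=0$ shows that $V_{\mathcal Q}(H)$ is then finite.

\textbf{Step 2.} We find a least favorable direction. Let $\Pi=\sum_N2^{-N}\Pi_N$, where $\Pi_N$ is given by Lemma~\ref{lem:prior} for $H_N$. Then $\Pi$ dominates the $F$-marginal of $H$. Let $U$ be the uniform law on $[1/2,3/2]$, and define a finite measure on $\theta=(\lambda,F)$ by
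\[
\Gamma=(1-\eps)\lambda^{-1}H+\eps\,U\otimes\Pi .
\]
The measure $H'=\lambda\Gamma$ is a probability measure. Take $\eps>0$ so small that $d(H',H)<\delta/2$. Put $\tau'=\int\tau(F)\,dH'$ and $\phi(\theta)=\lambda\{\tau(F)-\tau'\}$, so that $\int\phi\,d\Gamma=0$.

Consider one stratum with parameter $\theta$, a Poisson$(\lambda)$ size, and allocation rule $q$. Norms and inner products refer to the joint measure of $\theta$ and the data induced by $\Gamma$. For bounded $h(\theta)$, let $\bar h$ be its posterior mean, and set
\[
J(h,q)=2\langle\phi,h\rangle-\|\bar h\|^2-\|\phi\|^2 .
\]
We claim that
\begin{equation}\label{eq:dual}
\sup_hJ(h,q)\ge(1-\eps)V(H,q).
\end{equation}
Suppose that the supremum $J^*$ is finite. Rescaling $h$ gives $\langle\phi,h\rangle^2\le(J^*+\|\phi\|^2)\|\bar h\|^2$. By the Riesz theorem there is a statistic $\psi$ with $\|\psi\|^2\le J^*+\|\phi\|^2$ and $\langle\psi,\bar h\rangle=\langle\phi,h\rangle$ for all $h$. Hence $E_\theta\psi=\phi(\theta)$ for $\Gamma$-almost every $\theta$, and $J^*\ge\int\var_\theta(\psi)\,d\Gamma$.

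Let $\psi_N$ be the restriction of $\psi$ to size $N$. For $\Pi$-almost every $F$, the identity
\[
\sum_{N\ge0}\frac{\lambda^N}{N!}E_F\psi_N=\lambda e^\lambda\{\tau(F)-\tau'\}
\]
holds, with absolute convergence, for almost every $\lambda\in[1/2,3/2]$. Comparing coefficients gives $E_F\psi_N=N\{\tau(F)-\tau'\}$. So Lemma~\ref{lem:prior} applies to $T_N=\tau'+\psi_N/N$ for each $N\ge1$. Conditioning on the size gives, $H$-almost everywhere,
\[
\lambda^{-1}\var_\theta(\psi)=\{\tau(F)-\tau'\}^2+\sum_{N\ge1}w_N(\lambda)\,NE_F\{T_N-\tau(F)\}^2 .
\]
The integral against $H$ is at least $\var_H\{\tau(F)\}+\sum_N\rho_N(H_N,q_N)=V(H,q)$. This proves \eqref{eq:dual}.

The posterior mean $\bar h$ is the same function of the data for every $q$. Thus $J$ is affine and continuous in $q$ on the compact convex set $\mathcal Q$, with the product topology. It is concave in $h$. These are the conditions under which the minimax theorem of Fan (1953) gives $\sup_h\min_qJ=\min_q\sup_hJ$. Hence one bounded $h$ satisfies
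\begin{equation}\label{eq:h}
J(h,q)\ge(1-\eps)V_{\mathcal Q}(H)-\eps\quad\text{for all }q\in\mathcal Q .
\end{equation}

\textbf{Step 3.} We construct a prior. Let $|\Gamma|$ be the mass of $\Gamma$ and $\Gamma_0=\Gamma/|\Gamma|$. Let $b$ be $h-\phi$ centered under $\Gamma_0$, and put $\Gamma_t=(1+tb)\Gamma_0$. Fix $R>0$. Let $\sqrt n\,t/R$ have a continuously differentiable density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Write $\omega$ for the density of $t$.

Given $t$, draw $K=\lceil|\Gamma|(n+n^{2/3})\rceil$ independent parameters $\theta_s=(\lambda_s,F_s)$ from $\Gamma_t$. Let $P$ have probabilities $\lambda_s/\Lambda$, where $\Lambda=\sum_s\lambda_s$. By Hoeffding's inequality, applied to $\Lambda$ and finitely many continuous test functions, $d(H_{n,P},H)\le\delta$ except with exponentially small probability.

Draw independent Poisson$(\lambda_s)$ counts $M_s$, and put the resulting units in random order. The total has mean $n+n^{2/3}+O(\sqrt n)$, uniformly in $t$. By Bernstein's inequality, the event $\mathcal E=\{\sum_sM_s\ge n\}$ fails with probability at most $\exp(-cn^{1/3})$ for large $n$. On $\mathcal E$, run the trial on the first $n$ units. Given $P$ and $\mathcal E$, these are an independent sample from $P$. Let $\mathcal D$ consist of all the labels and, on $\mathcal E$, the trial data.

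Take any estimator, clipped to $[-2,2]$. Put
\[
\hat\Xi=I(\mathcal E)\,n(\hat\tau-\tau'),\qquad\Xi=\sum_s\phi(\theta_s)=\Lambda\{\tau(P)-\tau'\}.
\]
We have $\Lambda\ge K/L$, $E\Xi^4=O(n^2)$ and $E(\Lambda-n)^4=O(n^{8/3})$. So $E\{(n/\Lambda-1)\Xi\}^2=o(n)$. It follows that the lower limit of the maximal risk over the neighborhood is at least $\liminf_nn^{-1}E(\hat\Xi-\Xi)^2$.

\textbf{Step 4.} We bound this Bayes risk. By (B1), the $\theta_s$ are independent given $(\mathcal D,t)$. The posterior of $\theta_s$ depends only on $t$, $M_s$ and the observations in stratum $s$. Use a subscript $0$ for posterior moments at $t=0$, and put $\bar b_s=E_0\{b(\theta_s)\mid\mathcal D\}$. The likelihood ratio of $\mathcal D$ relative to $t=0$ is $\prod_s(1+t\bar b_s)$. The joint score is therefore
\[
\ell=\frac{\omega'(t)}{\omega(t)}+\sum_su_s,\qquad u_s=\frac{\bar b_s}{1+t\bar b_s}=E_t\Big\{\frac{b(\theta_s)}{1+tb(\theta_s)}\Bigm|\mathcal D\Big\}.
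\]
Given $t$, the labels and the assignments, the $u_s$ are independent. Their conditional means are mean-zero functions of the respective $M_s$, which are independent given $t$. Hence $E\ell^2=nI_0/R^2+\sum_sEu_s^2$.

Let $\Xi_t=E(\Xi\mid\mathcal D,t)$. Then $\partial_t\Xi_t=\sum_s\cov_0\{\phi(\theta_s),b(\theta_s)\mid\mathcal D\}/(1+t\bar b_s)^2$. Integration by parts in $t$ gives
\[
E(\hat\Xi-\Xi_t)^2\ge2E\{(\hat\Xi-\Xi_t)\ell\}-E\ell^2=2E\,\partial_t\Xi_t-E\ell^2 .
\]
Adding $E\,\var(\Xi\mid\mathcal D,t)$ and using $|t|\le R/\sqrt n$, we obtain
\begin{equation}\label{eq:vt}
E(\hat\Xi-\Xi)^2\ge\sum_sE\chi_s-nI_0/R^2-O(\sqrt n),
\end{equation}
where $\chi_s=\var_0\{\phi(\theta_s)\mid\mathcal D\}+2\cov_0\{\phi(\theta_s),b(\theta_s)\mid\mathcal D\}-\bar b_s^2$ is uniformly bounded.

Call a stratum incomplete if $\mathcal E$ fails or one of its units comes after position $n$. This depends only on the labels, and the expected number of incomplete strata is $O(n^{2/3})$. For each of them, recompute $\chi_s$ after assigning all $M_s$ units by a fixed member of $\mathcal Q$. This changes the sum in \eqref{eq:vt} by $O(n^{2/3})$.

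After this change, given $t$ and $M_s=N$, the treated count is independent of $\theta_s$. Its law lies in $\mathcal Q_N$, by convexity. Up to $O(|t|)$, the mean $E(\chi_s\mid t)$ is thus the mean of $\chi_s$ in the experiment of Step 2, with prior $\Gamma_0$ and some $q\in\mathcal Q$. Expanding the posterior moments shows that this mean would equal $J(h,q)/|\Gamma|$ if $b$ were $h-\phi$. Centering $b$ can only increase it. By \eqref{eq:h} and \eqref{eq:vt},
\[
\liminf_n\mathcal R_n(H,\delta)\ge(1-\eps)V_{\mathcal Q}(H)-\eps-I_0/R^2 .
\]
Let $R\to\infty$ and then $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{thm:bound}(ii) and Corollary \ref{cor:classical}}

Let $T_{N,0}$ be the statistic of Lemma~\ref{lem:large}, bounded by $B$ for all $N$. Let $(T_{N,j})_{j\ge1}$ be uniformly dense among the continuous symmetric unbiased statistics. Put $B_n=B+\log n$. For $N\le B_n$, the candidates are the $T_{N,j}$ with $0\le j\le n$ and $\|T_{N,j}\|_\infty\le B_n$. For larger $N$, the only candidate is $T_{N,0}$.

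Let $O_s$ be the data of stratum $s$. Let $\hat T_s$ be the average of $T(O_s)$ over the candidates for size $n(s)$, with weights proportional to
\[
\exp\Big\{-\frac1{2B_n^2}\sum_{s'<s:\ n(s')=n(s)}T(O_{s'})^2\Big\}.
\]
Define $\hat\tau=\sum_sn(s)\hat T_s/n$. Given $S^{(n)}$, the differences $\hat T_s-\tau(F_s)$ form a martingale difference sequence. So $\hat\tau$ is unbiased, and
\[
nE\{\hat\tau-\tau(P)\}^2=\var_{H_{n,P}}\{\tau(F)\}+\frac1nE\sum_sn(s)^2\{\hat T_s^2-\tau(F_s)^2\}.
\]
The function $\exp\{-z^2/(2B_n^2)\}$ is concave on $[-B_n,B_n]$. Applying Jensen's inequality at each stratum and multiplying gives, for every candidate $T$,
\[
\sum_{s:\,n(s)=N}\hat T_s^2\le\sum_{s:\,n(s)=N}T(O_s)^2+2B_n^2\log(n+1).
\]
The last term is needed only for $N\le B_n$, and contributes $O(B_n^5\log n/n)$ to the risk.

Fix $M$ and $\eps>0$. For $N\le M$, Lemma~\ref{lem:prior} lets us choose $T_N$ among the $T_{N,j}$ with risk within $\eps/M$ of $\rho_N(H_N,q_N)$. For $N>M$, take $T_N=T_{N,0}$. Put $r_N(F)=NE_F\{T_N-\tau(F)\}^2$. For large $n$ these are all candidates, so
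\[
nE\{\hat\tau-\tau(P)\}^2\le\var_{H_{n,P}}\{\tau(F)\}+\int f_n\,dH_{n,P}+o(1),
\]
where $f_n(\lambda,F)=E\,r_N(F)$ with $N-1\sim\mathrm{Bin}(n-1,\lambda/n)$.

The $f_n$ are uniformly bounded. Suppose that $(\lambda_n,F_n)\to(\lambda,F)$. If $\lambda=\infty$, Lemma~\ref{lem:large} gives $\limsup f_n(\lambda_n,F_n)\le v(F)$. Otherwise the upper limit is at most $\sum_{N\le M}w_N(\lambda)r_N(F)+C\sum_{N>M}w_N(\lambda)$, with $C$ free of $M$ and $\eps$. Apply Skorokhod's representation and Fatou's lemma, and then let $\eps\to0$ and $M\to\infty$. This gives the upper bound $V(H,q)$. The argument applies along any subsequence, so $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(H,\delta)\le V(H,q)$. Part (i) gives equality.

For the corollary, the null statistics for $N=1$ are exactly $(a_1-\pi)g(X_1)$, by Lemma~\ref{lem:polar}. Thus
\[
\Delta_1(H_1,q_1)=\pi(1-\pi)\min_gE_{H_1}\{\eta_F(X)-g(X)\}^2,
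\]
and the minimum is attained by a bounded $g$. This proves necessity. Each $H_N$ is dominated by $H_1$, so $Z=\sum_i(a_i-\pi)g(X_i)$ proves sufficiency. With $K$ strata, $H_{n,P}(\lambda\le L)\le KL/n$. Hence $K=o(n)$ forces $H_1=0$. \qed

\subsection{Proof of Theorem \ref{thm:block}}

It suffices to compare the designs at each size $N$, for an arbitrary $G$. Put $m=\lfloor\pi N\rfloor$ and $u=\pi N-m$. If $u=0$, then $\Delta_N(G,\qb_N)=0$. Assume that $u>0$. We check condition \eqref{eq:cut} of Lemma~\ref{lem:cut}, using its notation and omitting the index $r$.

\textbf{Case 1.} $m=0$ or $m=N-1$. By exchanging the arms, take $m=0$. For any fair $q_N$ we have $q_N(0)\ge1-u$ and $\Phi=uq_N(0)$. Since $r_1=0$, the sequence $c(k)$ is nonincreasing. So $C^+\le uc(1)$ and $C^-=q_N(0)c(0)$. It follows that
\[
\Phi^2/C^+\ge u(1-u)^2/c(1),\qquad\Phi^2/C^-\ge u^2(1-u)/c(0).
\]
This is \eqref{eq:cut} with $\kappa=1$. Blocking is therefore optimal among all fair laws.

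\textbf{Case 2.} $1\le m\le N-2$. The sequence $c(k)$ is log-concave on an interval containing $m$ and $m+1$, and zero outside it. Write $p=q_N\{k\le m\}$. Then
\begin{equation}\label{eq:side}
C^-\le p\,c(m)\ \text{ if }c(m)\le c(m+1),\qquad C^+\le(1-p)\,c(m+1)\ \text{ otherwise}.
\end{equation}
So \eqref{eq:cut} holds with $\kappa=1$ whenever $\Phi^2\ge u(1-u)\max(p,1-p)$.

We verify this for $q_N=\qs_N$. Among sums of $N$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function (Hoeffding, 1956). Comparing with $m-1+\mathrm{Bin}\{3,(1+u)/3\}$ gives
\[
E(m-k)_+\ge\Big(\frac{2-u}3\Big)^3\ge\frac{1-u}4,\qquad E(k-m-1)_+\ge\Big(\frac{1+u}3\Big)^3\ge\frac u4 .
\]
The final inequalities are the arithmetic--geometric mean inequality for $(1-u,\frac12,\frac12)$ and $(u,\frac12,\frac12)$. Now
\[
\Phi=up+E(m-k)_+=(1-u)(1-p)+E(k-m-1)_+ .
\]
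Using $(x+y)^2\ge4xy$ in each expression gives $\Phi^2\ge u(1-u)\max(p,1-p)$. Together with Case 1, this proves $V(H,\qb)\le V(H,\qs)$.

In Case 2 both arms are nonempty under blocking, and $E(\pi N/k)=1+u(1-u)/\{m(m+1)\}$. The same identity holds for the control arm, with $N-m-1$ in place of $m$. Using the difference-in-means, we get
\begin{equation}\label{eq:dim}
\Delta_N(G,\qb_N)\le\frac{u(1-u)}{m_*(m_*+1)}\int v\,dG,\qquad m_*=\min(m,N-m-1).
\end{equation}
The coefficient is at most $1/8$, which proves the factor $9/8$.

Finally let $\pi=1/2$ and $N=2m+1$. For any fair $q_N$, put $D=2k-N$ and $\alpha=ED_+=E|D|/2\ge1/2$. Then $\Phi=\alpha/2$. By exchanging the arms, assume that $R=c(m+1)/c(m)\ge1$. Condition \eqref{eq:cut} reads
\begin{equation}\label{eq:half}
\alpha^2\frac{c(m+1)}{C^+}+\alpha^2\frac{c(m+1)}{C^-}\ge\kappa\,\frac{1+R}2 .
\end{equation}
Since $p\le\alpha$, \eqref{eq:side} shows that the second term is at least $R\alpha$. So \eqref{eq:half} always holds with $\kappa=1/2$.

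For $N\le9$ it holds with $\kappa=1$, as shown in Step 1 of the next proof. For odd $N\ge11$, put $\bar v=\int v\,dG$ and $\Delta=\Delta_N(G,\qb_N)$. By \eqref{eq:dim}, $\Delta\le\bar v/120$. Hence
\[
\rho_N(G,\qb_N)=\bar v+\Delta\le\tfrac{242}{241}(\bar v+\Delta/2)\le\tfrac{242}{241}\rho_N(G,q_N).
\]
Summing over $N$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:nine}}

For even $N$, blocking has $\Delta_N=0$. The size $N=1$ has only one fair law. Let $N=2m+1\ge3$, and keep the notation of \eqref{eq:half}.

\textbf{Step 1.} Blocking is optimal for $m\le4$. We first check that
\begin{equation}\label{eq:growth}
c(m+1+j)/c(m+1)\le1+(3+R)j,\qquad1\le j\le m .
\end{equation}
The left side is at most $\binom{m+1+j}{r_1}/\binom{m+1}{r_1}$, which increases with $r_1$. Its values for $j=1,\dots,m$ are as follows.
\[
\begin{array}{c|ccccc}
(m,r_1)&(1,1)&(2,2)&(3,3)&(4,3)&(4,4)\\\hline
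\rule{0pt}{2.6ex}\text{values}&\frac32&2,\frac{10}3&\frac52,5,\frac{35}4&2,\frac72,\frac{28}5,\frac{42}5&3,7,14,\frac{126}5
\end{array}
\]
Those in the first four columns are at most $1+4j$. In the last column, if $r_0=0$ then $R=5$, and the values are at most $1+8j$. If $r_0\ge1$, the control arm contributes a further factor of at most $(4-j)/4$, which brings them below $1+4j$. This proves \eqref{eq:growth}.

On $\{D>0\}$ write $D=2j+1$. Then $\alpha=E(1+2j;D>0)$, and $2E(j;D>0)\le E(|D|-1)=2\alpha-1$. Thus \eqref{eq:growth} gives
\[
C^+/c(m+1)\le\alpha+(1+R)(\alpha-\tfrac12).
\]
Since $\alpha^2/x\ge2\alpha-x$, the left side of \eqref{eq:half} is at least $\alpha-(1+R)(\alpha-\frac12)+R\alpha=(1+R)/2$. Lemma~\ref{lem:cut} applies with $\kappa=1$.

\textbf{Step 2.} For $m\ge5$, we choose $G$ and bound the risk of blocking from below. Let $\sigma=\pm1$ with equal probability. Given $\sigma$, let $Y(0)=0$, and let $Y(1)$ equal $0$ with probability $\eps$ and $\sigma$ otherwise. The imbalance is $(1-\eps)\sigma D$. Hence $\Delta_N(G,q_N)=(1-\eps)^2\mathcal L(q_N)/N$, where
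\[
\mathcal L(q_N)=\inf_{Z\text{ null}}E_G(Z-\sigma D)^2 .
\]
Let $Z$ be symmetric and null under blocking, and set all control outcomes to zero. Write $Z=-g(y_1,\dots,y_m)$ when $k=m$. By Lemma~\ref{lem:polar}, when $k=m+1$ the statistic $Z$ is the average of $g$ over the subsets of $m$ treated outcomes. Let $d_j$ be the value of $g-\sigma$ at $j$ zeros and $m-j$ copies of $\sigma$. Keeping three configurations, the risk is at least
\[
\frac12E_\sigma\Big\{\eps^md_m^2+m\eps^{m-1}(1-\eps)d_{m-1}^2+\frac{\eps^m(1-\eps)}{m+1}(d_m+md_{m-1})^2\Big\}.
\]
Minimize over $d_{m-1}$, and use $E_\sigma d_m^2=1+g(0,\dots,0)^2\ge1$. This gives
\begin{equation}\label{eq:low}
\mathcal L(\qb_N)\ge\frac{\eps^m}2\Big(1+\frac1{m+1}\Big)-O(\eps^{m+1}).
\end{equation}

\textbf{Step 3.} We construct a better law. For small $\delta>0$, take the fair law
\[
q_N(m)=\alpha=\tfrac12+m\delta,\qquad q_N(m+1)=\tfrac12-(m+1)\delta,\qquad q_N(N)=\delta .
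\]
Put $C=\sum_{k>m}q_N(k)\binom km$. Define $e_m(j)=-I(j=m)$ and, for $k>m$,
\[
e_k(j)=\frac\alpha C\binom jm+\Big\{2k-N-\frac\alpha C\binom km\Big\}\binom j{m+1}\Big/\binom k{m+1}.
\]
Then $e_k(k)=2k-N$. If $J\sim\mathrm{Bin}(k,x)$, then $E\binom Jj=\binom kjx^j$. So for every $x\in[0,1]$,
\[
\sum_kq_N(k)Ee_k(J)=(-\alpha+\alpha)x^m+(\alpha-\alpha)x^{m+1}=0 .
\]
Let $J_\pm$ count the treated outcomes different from $\pm1$. It follows that $Z=e_k(J_-)-e_k(J_+)$ is null. Under $G$ we have $Z-\sigma D=-\sigma e_k(J)$, where $J$ counts the treated zeros. Therefore
\[
\mathcal L(q_N)\le\eps^m(\alpha+\alpha^2/C)+O(\eps^{m+1}).
\]
At $\delta=0$ the coefficient $\alpha+\alpha^2/C$ equals that in \eqref{eq:low}. Its derivative in $\delta$ there is
\[
\Big\{(m+1)^3+2m(m+1)-\binom{2m+1}m\Big\}\Big/(m+1)^2 .
\]
At $m=5$ the numerator is $276-462<0$. With each further increase in $m$, the binomial coefficient more than triples and the polynomial less than doubles. So the derivative is negative for all $m\ge5$. Choosing first $\delta$ and then $\eps$ small gives $\mathcal L(q_N)<\mathcal L(\qb_N)$. Changing $\qb$ at this one size shows that $V^*(H)<V(H,\qb)$ for $H=\delta_1\otimes G$. \qed

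\subsection{Proof of Theorem \ref{thm:none}}

Let $N$ be the first size at which the rules differ. There is an assignment $a^*\in\{0,1\}^N$ whose probabilities $p$ under $q_N$ and $p'$ under $q_N'$ satisfy $p'<p$. By fairness, $p<1$.

\textbf{Step 1.} We find two tables that separate the rules. Let $d(a)$ be the number of coordinates in which $a$ differs from $a^*$. With $0/0=0$, put $\delta_j=E_{q'}\{I(a_j\ne a_j^*)/d(a)\}$. Then $0<\delta_j\le1$ and $\sum_j\delta_j=1-p'$. The first table has all outcomes zero. The second has
\[
y_j(a_j^*)=0,\qquad y_j(1-a_j^*)=(1-2a_j^*)\delta_j,
\]
and average effect $\bar\delta=(1-p')/N$.

The two tables give the same data under $a^*$. So the errors of any statistic at $a^*$ differ by $\bar\delta$. A mean-zero variable that equals $z$ with probability $p$ has second moment at least $z^2p/(1-p)$. Under $q_N$, every table-unbiased statistic therefore has mean squared error at least $\bar\delta^2p/\{4(1-p)\}$, averaged over the two tables.

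Under $q_N'$, the statistic
\[
\frac1N\sum_j(2a_j-1)Y_j\Big\{\frac{I(a_j\ne a_j^*)}{\delta_jd(a)}+\frac{I(a_j=a_j^*)}{P_{q'}(a_j=a_j^*)}\Big\}+\frac{\bar\delta}2\,\frac{I(a=a^*)-p'}{1-p'}
\]
is table-unbiased. Its first term is zero on the first table and $I(a\ne a^*)/N$ on the second. Its error is thus plus or minus its last term. The mean squared error is $\bar\delta^2p'/\{4(1-p')\}$, which is strictly smaller.

\textbf{Step 2.} We embed the tables in a population. Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$. Let $G$ give probability $1/2$ to each of two types of stratum. For the first type, draw $\xi_j$ uniformly from $I_j$, independently over $j$. Let $X$ be uniform on $\{\xi_1,\dots,\xi_N\}$, and let both outcomes be zero. For the second type, let $X$ be uniform on $[0,1]$, and let $Y(b)=y_j(b)$ when $X\in I_j$.

Given the type, outcomes are functions of $X$. So $T_F$ in \eqref{eq:pyth} equals the average effect of the sampled table, and $\eta_F$ can be taken to depend only on the type. If two units fall in the same interval, their covariates reveal the type almost surely, according to whether they coincide. For such covariate values we can use $T_F$ itself, with no excess risk under either rule. This always happens at sizes above $N$. At sizes below $N$ the rules agree.

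At size $N$, the units occupy different intervals with probability $N!/N^N$. Given this event, the covariates have the same law under both types. Given the covariates, after ordering the units by interval, we face exactly the problem of Step 1. Table-unbiasedness is a separate constraint at each value of the covariates. Hence $\Delta_N(G,q_N')<\Delta_N(G,q_N)$. Since $w_N(\lambda)>0$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:hurt}}

Fairness implies $N\ge2$. Write $f_\beta(x)=\sum_{j<N}\beta_jx^j$. Any $N-1$ observations determine $\beta$ almost surely. By Proposition~\ref{prop:loo},
\[
0<V(\delta_\lambda\otimes G,\qs)\le\frac1{\pi(1-\pi)}\sum_{M<N}w_M(\lambda).
\]
For $\lambda\ge1$, the sum is at most a constant times $w_N(\lambda)/\lambda$. Also $V(\delta_\lambda\otimes G,q)\ge w_N(\lambda)\rho_N(G,q_N)$. It remains to show that $\rho_N(G,q_N)>0$.

For distinct positive $x_1,\dots,x_N$, put $d_i(x)=x_i\prod_{j\ne i}(x_i-x_j)$. The divided difference of order $N-1$ of $f_\beta(x)/x$ vanishes. So $\beta\mapsto(f_\beta(x_i))_i$ is a linear isomorphism onto the hyperplane $\{y:\sum_iy_i/d_i(x)=0\}$. Under $q_N$ we have $\sum_i(a_i-\pi)=0$. Hence there is a vector $\gamma(a,x)$, continuous in $x$, such that
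\[
(a_i-\pi)d_i(x)=f_{\gamma(a,x)}(x_i),\qquad i=1,\dots,N .
\]
The polynomial $\sum_id_i(x)$ is nonzero, since $x_1^N$ has coefficient one. Choose a closed box of positive volume on which it does not vanish and the coordinates are distinct and positive.

Draw $x$ uniformly from this box, and $\beta$ uniformly from $[-1/(2N),1/(2N)]^{N-1}$. Consider the table
\[
y_i(b)=f_\beta(x_i)+\eps(b-\pi)d_i(x),\qquad b\in\{0,1\}.
\]
Under assignment $a$, the observed outcomes are $f_{\beta+\eps\gamma(a,x)}(x_i)$. Fix $\eps>0$ so small that all outcomes lie in $[-1,1]$ and $\beta+\eps\gamma(a,x)$ stays in $[-1/N,1/N]^{N-1}$. The law of these data is then at most a constant $C$ times their law under $G$. Every table-unbiased $T$ has mean $\eps E\sum_id_i(x)/N\ne0$ under the former law. By the Cauchy--Schwarz inequality, $E_GT^2$ is at least the square of this number divided by $C$. Since $\tau(F)=0$ under $G$, we get $\rho_N(G,q_N)>0$. \qed

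\section{Auxiliary Results}

\subsection{Unbiased statistics}

\begin{lemma}[Polarization]\label{lem:polar}
Let $\varphi$ be bounded, Borel and symmetric on $\mathcal W^N$, and let $f(F)=\int\varphi\,dF^{\otimes N}$. Then $f$ determines $\varphi$, and $\|\varphi\|_\infty\le C_N\|f\|_\infty$. In particular, a symmetric unbiased statistic is table-unbiased, and a symmetric null statistic has mean zero on every table.
\end{lemma}

\begin{proof}
Let $F_I$ be the empirical law of $(w_i)_{i\in I}$. Inclusion--exclusion gives
\[
N!\,\varphi(w_1,\dots,w_N)=\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}(-1)^{N-|I|}|I|^Nf(F_I).
\]
For the last claims, take $\varphi$ to be the mean of the statistic over assignments.
\end{proof}

\begin{lemma}\label{lem:prior}
Fix $N$ and a finite measure $G$ on $\F$. For every fair $q_N$, the infimum defining $\rho_N(G,q_N)$ can be restricted to continuous statistics. Moreover, there is a probability measure $\Pi$ dominating $G$ with the following property. For every fair $q_N$, if a Borel statistic $T$ satisfies $E_\Pi T^2<\infty$ and $E_FT=\tau(F)$ for $\Pi$-almost every $F$, then
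\[
NE_G\{T-\tau(F)\}^2\ge\rho_N(G,q_N).
\]
\end{lemma}

\begin{proof}
The case $G=0$ is trivial. First fix $q_N$. Let $\mathcal M\subset C(\F)$ be the space of mean functions $F\mapsto E_FT$ of continuous statistics. For $f\in\mathcal M$, let $|f|_q$ be the infimum of $(E_GT^2)^{1/2}$ over continuous $T$ with mean function $f$. This is a seminorm.

We claim that $|f|_q\le C\|f\|_\infty$. Take a continuous symmetric $T$ with mean function $f$, and let $\varphi$ be its mean over assignments, as a function of the table. List the assignments of positive probability as $a^1,\dots,a^J$. Let the operator $Q_j$ set to zero the arguments that are not observed under $a^j$. The $Q_j$ are commuting projections of norm one, and $\varphi$ is a sum of functions each fixed by some $Q_j$. Thus $\prod_j(1-Q_j)\varphi=0$, and
\[
\varphi=\sum_jQ_j\prod_{l<j}(1-Q_l)\varphi .
\]
The $j$th term depends only on data observed under $a^j$. Dividing it by the probability of $a^j$ defines a continuous statistic with mean function $f$, bounded by a constant times $\|\varphi\|_\infty$. Lemma~\ref{lem:polar} proves the claim.

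By the Hahn--Banach theorem, there is a linear functional on $\mathcal M$, dominated by $|\cdot|_q$, that takes the value $|\tau|_q$ at $\tau$. By the claim it extends continuously to $C(\F)$. So there is a finite signed measure $\nu$ such that, for all continuous $T$,
\[
\int\tau\,d\nu=|\tau|_q,\qquad\Big|\int E_FT\,d\nu\Big|\le(E_GT^2)^{1/2}.
\]
By density, the inequality extends to all $T$ with $E_{G+|\nu|}T^2<\infty$. If such a $T$ has mean $\tau(F)$ for $|\nu|$-almost every $F$, then $E_GT^2\ge|\tau|_q^2$.

For each possible support, choose a countable dense set of fair laws with that support. Let $\Pi$ be a normalized sum, with positive weights, of $G$ and the corresponding measures $|\nu|$. If $q$ and $q'$ have the same support, multiplication by $q_N(k)/q_N'(k)$ turns a statistic under $q$ into one under $q'$ with the same mean function. Its second moment changes by a factor tending to one as $q_N'\to q_N$. Hence $E_GT^2\ge|\tau|_q^2$ for every fair law and every $T$ in the statement.

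Subtracting $\int\tau^2dG$ shows that the risk of $T$ is at least the infimum over continuous unbiased statistics. This applies in particular to bounded Borel unbiased statistics, so both assertions follow.
\end{proof}

\begin{lemma}[Large strata]\label{lem:large}
Under the concentration condition in (B3), there are uniformly bounded symmetric unbiased statistics $T_{N,0}$ such that $r_N(F)=NE_F\{T_{N,0}-\tau(F)\}^2$ is uniformly bounded, and $\limsup_jr_{N_j}(F_j)\le v(F)$ whenever $N_j\to\infty$ and $F_j\to F$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be dense in the unit ball of $C(\mathcal X)$, and put
\[
Q(F,g)=\frac{\var_F\{Y(1)-g(X)\}}\pi+\frac{\var_F\{Y(0)-g(X)\}}{1-\pi}.
\]
Each $Q(\cdot,g_j)$ is continuous. Approximating $(1-\pi)\mu_{F,1}+\pi\mu_{F,0}$ in $L^2(F)$ shows that $\inf_jQ(F,g_j)\le v(F)$.

Let $\mathcal K_N=\{k:|k-\pi N|\le\min(\pi,1-\pi)N/2\}$ and $l=\lfloor\sqrt N\rfloor$. For large $N$, we have $q_N(\mathcal K_N)\ge1/2$, and each arm has at least $2l$ units on $\mathcal K_N$. For the finitely many other $N$, use $T^{\rm HT}$.

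On $\mathcal K_N$, use $l$ units from each arm to choose $\hat g$ among the first $J=\lceil l^{1/4}\rceil$ functions, by minimizing the sample version of $Q$. Then $EQ(F,\hat g)\le\min_{j\le J}Q(F,g_j)+O(J/\sqrt l)$, uniformly in $F$. Take the difference-in-means of $Y-\hat g(X)$ on the remaining units, and multiply it by $I(k\in\mathcal K_N)/q_N(\mathcal K_N)$. This statistic is unbiased and bounded by $8$. Conditioning on $k$ and $\hat g$, and using (B3), shows that $N$ times its variance is
\[
EQ(F,\hat g)+o(1)+N\tau(F)^2\{1/q_N(\mathcal K_N)-1\}=EQ(F,\hat g)+o(1),
\]
uniformly in $F$. Symmetrizing completes the proof.
\end{proof}

\subsection{Transferring an adjustment to block randomization}

Suppose that there are no additional covariates, and that $\pi N=m+u$ with $m$ an integer and $0<u<1$. For a fair $q_N$ and $r=(r_1,r_0)$, put $\Phi=\sum_kq_N(k)(k-\pi N)_+>0$ and
\[
c_r(k)=\binom k{r_1}\binom{N-k}{r_0},\qquad C_r^+=\sum_{k>m}q_N(k)c_r(k),\qquad C_r^-=\sum_{k\le m}q_N(k)c_r(k).
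\]

\begin{lemma}\label{lem:cut}
Let $\kappa>0$. Suppose that
\begin{equation}\label{eq:cut}
\Phi^2\Big(\frac1{C_r^+}+\frac1{C_r^-}\Big)\ge\kappa\,u(1-u)\Big\{\frac{1-u}{c_r(m+1)}+\frac u{c_r(m)}\Big\}
\end{equation}
for all $0\le r_1\le m$ and $0\le r_0\le N-m-1$ with $C_r^+C_r^->0$. Then $\Delta_N(G,q_N)\ge\kappa\,\Delta_N(G,\qb_N)$ for every $G$.
\end{lemma}

\begin{proof}
We recall the two-sample Hoeffding decomposition. Let $Z_k$ be bounded and symmetric within $k$ treated and within $N-k$ control outcomes. Fix $F$, with marginals $F_1$ and $F_0$. There are bounded kernels $\zeta_{k,r}$, for $r_1\le k$ and $r_0\le N-k$, that are symmetric within arms and integrate to zero in each argument under $F$. They satisfy
\[
E_{F'}Z_k=\sum_r\int\zeta_{k,r}\,dF_1'^{\otimes r_1}dF_0'^{\otimes r_0}\ \text{ for all }F',\qquad E_FZ_k^2=\sum_r\frac{\|\zeta_{k,r}\|_F^2}{c_r(k)} .
\]
The kernels are determined by the mean function alone. Indeed, replacing $F_b'$ by $F_b+t_b(F_b'-F_b)$ multiplies the $r$th term by $t_1^{r_1}t_0^{r_0}$, and polarization in each arm recovers the kernel.

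Let $Z$ be symmetric and null under $q_N$, with restriction $Z_k$ to count $k$. Define
\[
f(F')=\sum_{k>m}q_N(k)E_{F'}Z_k=-\sum_{k\le m}q_N(k)E_{F'}Z_k .
\]
Expand about any fixed law. The first expression has no terms with $r_0>N-m-1$, and the second has none with $r_1>m$. So $f$ is the mean of a bounded function of $m$ treated and $N-m-1$ control outcomes. Symmetrizing this function gives statistics $U_m$ and $U_{m+1}$, with mean $f$ under the counts $m$ and $m+1$ respectively. Hence
\[
Z'=\frac{1-u}\Phi\,U_{m+1}I(k=m+1)-\frac u\Phi\,U_mI(k=m)
\]
is null under blocking. It does not depend on the true law.

Now fix $F$. Let $\gamma_r$ be the kernels, about $F$, of the mean function $F'\mapsto f(F')-\Phi\eta_F$. Let $\zeta_{k,r}$ be those of $Z_k-(k-\pi N)\eta_F$, set to zero when $c_r(k)=0$. By uniqueness,
\[
\gamma_r=\sum_{k>m}q_N(k)\zeta_{k,r}=-\sum_{k\le m}q_N(k)\zeta_{k,r}.
\]
Thus $\gamma_r=0$ unless $r$ is one of the indices in the statement. The Cauchy--Schwarz inequality, applied to each of the two sums, gives under $q_N$
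\[
E_F\{Z-(k-\pi N)\eta_F\}^2\ge\sum_r\|\gamma_r\|_F^2\Big(\frac1{C_r^+}+\frac1{C_r^-}\Big),
\]
with the sum over those indices. Under blocking, $Z'-(k-\pi N)\eta_F$ is obtained from $Z'$ by replacing each $U_k$ with $U_k-\Phi\eta_F$. Therefore
\[
E_F\{Z'-(k-\pi N)\eta_F\}^2=\frac{u(1-u)}{\Phi^2}\sum_r\|\gamma_r\|_F^2\Big\{\frac{1-u}{c_r(m+1)}+\frac u{c_r(m)}\Big\}.
\]
Compare the last two displays using \eqref{eq:cut}, integrate over $G$, and take the infimum over $Z$.
\end{proof}

\end{document}
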